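# A SHORT PROOF OF PINSKER'S BOUND FOR THE TREND OF AN ERGODIC DIFFUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dalalyan and Kutoyants found the exact asymptotics of the local minimax $L^2$-type risks for the derivative of the invariant density and for the trend coefficient of a stationary scalar diffusion with unit noise. The parameter set is a Sobolev-type neighborhood of a smooth, mean-reverting trend of polynomial growth. We give a short, self-contained proof of their lower bounds and of the efficiency of their estimators. Both lower bounds follow from one pointwise van Trees inequality, applied with a prior carried entirely by the parameter set. No partition into blocks and no concentration inequality is needed.

*Key words and phrases.* Ergodic diffusion, trend estimation, Pinsker's constant, van Trees inequality.

## 1. Introduction

Let $X^T=\{X_t,\ 0\le t\le T\}$ be an observed path of the stationary solution of

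$$dX_t=S(X_t)\,dt+dW_t. \tag{1}$$

Here $W$ is a standard Wiener process. The unknown trend $S$ has $k\ge1$ derivatives and satisfies

$$\limsup_{|x|\to\infty}\ \operatorname{sgn}(x)S(x)<0. \tag{2}$$

The invariant density $f_S$ is the probability density determined by

$$f_S'=2Sf_S. \tag{3}$$

For $R>0$ put

$$r_T=P(k,R)\,T^{-\frac{2k}{2k+1}},\qquad P(k,R)=(2k+1)\left(\frac{k}{\pi(k+1)(2k+1)}\right)^{\frac{2k}{2k+1}}R^{\frac1{2k+1}}. \tag{4}$$

Dalalyan and Kutoyants [4] studied Sobolev-type neighborhoods of a smooth trend $S_0$ of polynomial growth. They proved that the minimax integrated squared error is asymptotically $4r_T$ for $f_S'$, and $r_T$ for $S$ when the error is weighted by $f_S^2$. They also constructed estimators attaining these values. Theorems 1–5 below contain the theorems with the same numbers in [4]. They require slightly less smoothness of $S_0$ and hold for each fixed small neighborhood.

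The hard part is the lower bound. In contrast to Pinsker's white noise model [11], the amount of information varies with the point $x$. The proof in [4], which follows Golubev [8], cuts a growing interval into shrinking blocks and freezes the density on each. It places a tapered trigonometric system on every block and gives the coefficients bounded, nearly Gaussian priors. The resulting trend can leave the parameter set. Hoeffding's inequality and a restriction on the estimators are then used to control this event. A further reduction passes from $f_S'$ to $S$.

The later works known to us do not shorten this argument. The adaptive result of Dalalyan [3] quotes the lower bound from [4]. Galtchouk and Pergamenshchikov [6], who treat the unweighted risk on a bounded interval, again use blocks and an exceptional event. The asymptotic equivalence theorem of Dalalyan and Reiß [5] needs a substantial proof of its own, and leads to a Gaussian problem that is still inhomogeneous.

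Two observations remove these steps.

1. Multiplying a Gaussian density by $(1-Q)_+^2$ confines it to the ellipsoid $\{Q\le1\}$. The cost in Fisher information can be bounded by Jensen's inequality, as soon as the Gaussian *mean* of $Q$ is below one (Lemma 1). The quadratic form $Q$ need not be diagonal.
2. The van Trees inequality can be applied at each point $x$, in a direction depending on $x$. The perturbations then need not be orthogonal for the loss. A single trigonometric polynomial, multiplied by a fixed envelope, replaces all the blocks and serves for both $f_S'$ and $S$.

The other ingredients are borrowed. The Gaussian variances are Pinsker's. The van Trees inequality [7] was used for his constant in [1], [4], [14]. Our envelope is a continuous version of the blockwise normalization in [4]. Priors vanishing quadratically at a boundary are classical (see [2]), and a boundary-vanishing prior built from a Gaussian law occurs in a van Trees argument for quantum tomography [13, Lemma H.128]. The upper bounds keep the estimators and the plan of [4], with shorter estimates, and use the representation of local time from [9], which is proved in the Appendix.

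From stochastic calculus we take only Girsanov's theorem, the Itô–Tanaka and occupation times formulas, and the Burkholder–Davis–Gundy inequality (see [10], [12]). By Jensen's inequality and stationarity, the last of these gives

$$\mathbf E_S\Big|\int_0^Tv(X_t)\,dW_t\Big|^p\le C_pT^{p/2}\,\mathbf E_S|v(X_0)|^p,\qquad p\ge2. \tag{5}$$

## 2. Estimation of the Derivative of the Invariant Density

Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$ and $f_0$ for $f_{S_0}$. The parameter set consists of $k$ times differentiable trends:

$$\Sigma_\delta=\Big\{S:\ \|S-S_0\|_\infty\le\delta,\quad \big\|f_S^{(k+1)}-f_0^{(k+1)}\big\|^2\le4R\Big\}.$$

### 2.1. Conditions

We assume that

$$S_0\in C^k\text{ satisfies (2)},\qquad |S_0(x)|\le C(1+|x|)^\nu,\qquad f_0^{(k+1)}\in L^2(\mathbb R), \tag{6}$$

for some $C,\nu>0$. In place of the last condition, [4] requires $f_0'$ to have Sobolev smoothness strictly greater than $k$, which is stronger.

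Choose $\gamma>0$ such that $\operatorname{sgn}(x)S_0(x)\le-\gamma$ for large $|x|$. Throughout the paper, $\delta\in(0,\gamma/2]$ is fixed and $T\to\infty$.

If $\|S-S_0\|_\infty\le\delta$, then $2\operatorname{sgn}(x)S(x)\le-\gamma$ outside a fixed interval, and $S$ is uniformly bounded on compact sets. Integrating (3) gives

$$f_S(x)\le Ce^{-\gamma(|x|-|y|)}f_S(y)\qquad\text{for $y$ between $0$ and $x$}. \tag{7}$$

Since $\int f_S=1$, it follows that $f_S(x)\le Ce^{-\gamma|x|}$ and that $f_S$ is bounded away from zero on compact sets. All these bounds are uniform in $S$.

Differentiating (3) gives

$$f_S^{(k+1)}=\big(2S^{(k)}+\Pi_S\big)f_S, \tag{8}$$

where $\Pi_S$ is a fixed polynomial in $S,\dots,S^{(k-1)}$.

Finally, set

$$\Phi(u)=(1-|u|^k)_+,\qquad \alpha=\left(\frac{\pi RT(k+1)(2k+1)}{k}\right)^{\frac1{2k+1}}.$$

Since $\int\Phi=\frac{2k}{k+1}$ and $\int\Phi(1-\Phi)=\frac{2k}{(k+1)(2k+1)}$, we have

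$$\frac{\alpha}{2\pi T}\int\Phi(1-\Phi)=\frac R{\alpha^{2k}},\qquad \frac{\alpha}{2\pi T}\int\Phi=r_T. \tag{9}$$

### 2.2. Lower Bound

**Theorem 1.** *Under conditions (6),*

$$\inf_{\bar g_T}\ \sup_{S\in\Sigma_\delta}\mathbf E_S\|\bar g_T-f_S'\|^2\ge(4+o(1))\,r_T,$$

*where the infimum is over all estimators.*

The prior comes from the following lemma, in which $\partial_a$ denotes the derivative with respect to $\theta$ in the direction $a$.

**Lemma 1.** *Let $\varphi$ be the joint density of independent variables $\theta_j\sim N(0,\sigma_j^2)$, $1\le j\le n$. Let $Q$ be a positive definite quadratic form with $\mu=\int Q\varphi<1$. Then the probability density $q=z^{-1}(1-Q)_+^2\,\varphi$, with $z$ the normalizing constant, is of class $C^1$, and for every $a\in\mathbb R^n$*

$$\int_{Q<1}(\partial_a\log q)^2\,q\ \le\ \sum_j\frac{a_j^2}{\sigma_j^2}+\frac{8\,Q(a)}{(1-\mu)^2}.$$

*Proof.* The function $t\mapsto t_+^2$ is $C^1$ and convex. So $q\in C^1$, and $z\ge(1-\mu)^2$ by Jensen's inequality. We have $\partial_a^2Q=2Q(a)$ and $(\partial_aQ)^2\le4Q(a)\,Q$. Hence, on $\{Q<1\}$,

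$$-\partial_a^2\log q=\sum_j\frac{a_j^2}{\sigma_j^2}+\frac{4Q(a)}{1-Q}+\frac{2(\partial_aQ)^2}{(1-Q)^2}\le\sum_j\frac{a_j^2}{\sigma_j^2}+\frac{8Q(a)}{(1-Q)^2}.$$

Integrate the identity $(\partial_a\log q)^2q=\partial_a^2q-q\,\partial_a^2\log q$ over $\{Q<1\}$. The term $\partial_a^2q$ contributes zero, because $\partial_aq$ vanishes on the boundary. It remains to note that $\int_{Q<1}q\,(1-Q)^{-2}\le1/z$. □

*Proof of Theorem 1.* Fix a smooth function $0\le\chi\le1$, not identically zero, with support in an interval $[-A,A]$. Put

$$w=\frac{\chi}{\sqrt{f_0}},\qquad c=\int w^2f_0^2=\int\chi^2f_0\in(0,1),$$

and fix $R'\in(cR,R)$. The choice of $\chi$ can bring $c$ arbitrarily close to $1$. Constants below may depend on $\chi$, $A$ and $R'$.

**Step 1: the family.** Let $\lambda_j=\pi j/A$, where $j$ runs over the integers with $0<|\lambda_j|<\alpha$. The functions

$$e_j(x)=(2A)^{-1/2}(\cos\lambda_jx+\sin\lambda_jx)$$

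are orthonormal on $[-A,A]$ and satisfy $e_j'=\lambda_je_{-j}$ and $e_j^2+e_{-j}^2=1/A$. Define

$$Z_\theta=\sum_j\theta_je_j,\qquad h_\theta=wZ_\theta,\qquad S_\theta=S_0+h_\theta,\qquad f_\theta=f_{S_\theta},$$

$$Q(\theta)=\frac1{R'}\Big(\big\|f_0h_\theta^{(k)}\big\|^2+\sqrt\alpha\sum_{i=0}^{k-1}\big\|h_\theta^{(i)}\big\|^2\Big).$$

The form $Q$ is positive definite, since a nonzero trigonometric polynomial cannot vanish on an interval. Leibniz's rule gives $\|h_a^{(i)}\|\le C\alpha^i|a|$ for $i\le k$, so

$$Q(a)\le C\alpha^{2k}|a|^2=o(T)\,|a|^2. \tag{10}$$

We claim that, for large $T$, the inequality $Q(\theta)\le1$ implies $S_\theta\in\Sigma_\delta$. On this ellipsoid $\|h_\theta^{(k)}\|\le C$, and $\|h_\theta^{(i)}\|\le C\alpha^{-1/4}$ for $i<k$. We also have $\|h_\theta^{(i)}\|_\infty^2\le2\|h_\theta^{(i)}\|\,\|h_\theta^{(i+1)}\|$ and $|\log(f_\theta/f_0)|\le4\int|h_\theta|$. Thus, uniformly on the ellipsoid,

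$$\max_{i<k}\big\|h_\theta^{(i)}\big\|_\infty\to0,\qquad \|f_\theta/f_0-1\|_\infty\to0,\qquad \big\|f_\theta h_\theta^{(k)}\big\|^2\le R'+o(1). \tag{11}$$

By (8),

$$f_\theta^{(k+1)}-f_0^{(k+1)}=2f_\theta h_\theta^{(k)}+(f_\theta/f_0-1)f_0^{(k+1)}+(\Pi_{S_\theta}-\Pi_{S_0})f_\theta .$$

The last term vanishes outside $[-A,A]$, so (6) and (11) show that the last two terms tend to zero in $L^2$. Since $R'<R$, the claim follows.

**Step 2: the prior.** Put

$$\Phi_j=\Phi(\lambda_j/\alpha),\qquad \sigma_j^2=\frac{\Phi_j}{T(1-\Phi_j)},\qquad\text{so that}\quad T+\sigma_j^{-2}=\frac T{\Phi_j}.$$

Under the Gaussian density $\varphi$ with these variances, $Z_\theta^{(i)}(x)$ has the same mean square at every $x$, namely

$$m_i=\frac1{2A}\sum_j\lambda_j^{2i}\sigma_j^2.$$

For $i=k$ this is a Riemann sum with mesh $\pi/(A\alpha)$, and (9) gives

$$m_k=\frac{\alpha^{2k}}{2AT}\sum_j\Phi_j(1-\Phi_j)\longrightarrow R.$$

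For $i<k$ the sum has $O(\alpha)$ terms, each at most $T^{-1}\alpha^k|\lambda_j|^{2i-k}\le CT^{-1}\alpha^{2k-1}$. Hence $m_i=O(1/\alpha)$.

By Leibniz's rule, the squared norms of $h_\theta^{(k)}-wZ_\theta^{(k)}$ and of $h_\theta^{(i)}$, $i<k$, therefore have Gaussian mean $O(1/\alpha)$. The Gaussian mean of $\|f_0wZ_\theta^{(k)}\|^2$ is $c\,m_k$. Consequently

$$\mu=\int Q\varphi\longrightarrow cR/R'<1.$$

We give $\theta$ the density $q$ of Lemma 1 and write $\mathbb E$ for expectation over $(\theta,X^T)$. By Step 1, a maximal risk over $\Sigma_\delta$ is at least the corresponding Bayes risk.

**Step 3: the information.** Since $h_\theta$ is bounded, Girsanov's theorem gives the likelihood with respect to $\mathbf P_{S_0}$:

$$L_\theta=\frac{f_\theta(X_0)}{f_0(X_0)}\exp\Big\{\int_0^Th_\theta(X_t)\big(dX_t-S_0(X_t)\,dt\big)-\frac12\int_0^Th_\theta^2(X_t)\,dt\Big\}.$$

It is smooth in $\theta$, because $h_\theta$ is linear in $\theta$. Under $\mathbf P_{S_\theta}$,

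$$\partial_a\log L_\theta=\partial_a\log f_\theta(X_0)+\int_0^Th_a(X_t)\,dW_t.$$

The two terms are centered and uncorrelated. For the first,

$$|\partial_a\log f_\theta(y)|=2\Big|\int_0^yh_a-\mathbf E_{S_\theta}\int_0^{X_0}h_a\Big|\le4\int|h_a|\le C|a|. \tag{12}$$

The second has variance $T\int\chi^2Z_a^2f_\theta/f_0\le(1+o(1))T|a|^2$. Add the information of the prior, bounded by Lemma 1 and (10). The joint score $\ell_a=\partial_a\log(qL_\theta)$ then satisfies, uniformly in $a$,

$$\mathbb E\,\ell_a^2\le(1+o(1))\sum_j(T+\sigma_j^{-2})\,a_j^2=(1+o(1))\,T\sum_j\frac{a_j^2}{\Phi_j}. \tag{13}$$

**Step 4: the bound at a point.** For $x\in[-A,A]$ choose the direction

$$a_j=\frac{\Phi_je_j(x)}N,\qquad N=\sum_j\Phi_je_j^2(x)=\frac1{2A}\sum_j\Phi_j\sim Tr_T,$$

where the last relation is (9). Then $h_a(x)=w(x)$ and $|a|^2\le\sum_ja_j^2/\Phi_j=1/N\to0$. In particular, (13) becomes $\mathbb E\,\ell_a^2\le(1+o(1))/r_T$.

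Let $\psi(\theta)$ be smooth and let $\bar\psi$ be a statistic with $\mathbb E(\bar\psi-\psi)^2<\infty$. Since $q$ is $C^1$ with compact support, integration by parts in $\theta$ for each fixed path gives $\mathbb E[(\bar\psi-\psi)\ell_a]=\mathbb E\,\partial_a\psi$. The Cauchy–Schwarz inequality now yields the van Trees bound

$$\mathbb E(\bar\psi-\psi)^2\ge(1+o(1))\,r_T\,(\mathbb E\,\partial_a\psi)^2. \tag{14}$$

Here $o(1)$ does not depend on $x$, $\psi$ or $\bar\psi$. The bound is trivially true when its left side is infinite.

Take $\psi(\theta)=f_\theta'(x)=2S_\theta(x)f_\theta(x)$. By (11) and (12),

$$\partial_a\psi=2f_\theta(x)\big(w(x)+S_\theta(x)\,\partial_a\log f_\theta(x)\big)=2f_0(x)w(x)+o(1),$$

uniformly for $|x|\le A$ and $Q(\theta)\le1$. Integrating (14) over $[-A,A]$ gives

$$\mathbb E\|\bar g_T-f_\theta'\|^2\ge(4c+o(1))\,r_T.$$

As $c$ is arbitrarily close to $1$, the theorem follows. □

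### 2.3. Asymptotically Efficient Estimator

Let $\rho=1/\log\log(T+1)$. The estimator of [4] is

$$g_T^*(x)=\frac2T\int_0^TK(x-X_t)\,dX_t,\qquad K(x)=\frac\alpha\pi\int_0^1(1-u^{k+\rho})\cos(\alpha ux)\,du.$$

The Fourier transform of $K$ is $(1-|\lambda/\alpha|^{k+\rho})_+$. Our $\alpha$ is the value derived in the proof of Theorem 2 of [4]; the display after formula (15) there has $4k$ in place of $k$.

Let $f_T^\circ(x)\ge0$ be the local time of $X^T$ at $x$, divided by $T$, and put $\Delta=f_T^\circ-f_S$. Lemma 2 of the Appendix states that, for $p\ge2$ and $T\ge1$,

$$\mathbf E_S|\Delta(x)|^p\le C_pT^{-p/2}e^{-\gamma|x|/2}. \tag{15}$$

In particular, $\mathbf E_S\|S\Delta\|^2\le C/T=o(r_T)$.

**Theorem 2.** *Under conditions (6),*

$$\sup_{S\in\Sigma_\delta}\mathbf E_S\|g_T^*-f_S'\|^2=(4+o(1))\,r_T.$$

*Proof.* By Theorem 1, only the upper bound is needed. Equations (1), (3) and the occupation times formula give

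$$g_T^*-f_S'=(K*f_S'-f_S')+2M+2K*(S\Delta),\qquad M(x)=\frac1T\int_0^TK(x-X_t)\,dW_t.$$

Convolution with $K$ is a contraction of $L^2$, so the last term has mean squared norm $o(r_T)$. The term $M$ is centered, and

$$\mathbf E_S\|M\|^2=\frac{\|K\|^2}T=(1+o(1))\frac\alpha{2\pi T}\int\Phi^2.$$

For the bias, let $H_T$ be the Fourier multiplier with symbol $\min(1,|\lambda/\alpha|^\rho)$. It is a contraction of $L^2$. Since $\alpha^\rho\to\infty$, dominated convergence gives $\|H_Tu\|\to0$ for every $u\in L^2$. Moreover,

$$1-(1-|\lambda/\alpha|^{k+\rho})_+\le|\lambda/\alpha|^k\min(1,|\lambda/\alpha|^\rho).$$

Plancherel's identity therefore yields

$$\alpha^k\|K*f_S'-f_S'\|\le\big\|H_Tf_S^{(k+1)}\big\|\le2\sqrt R+\big\|H_Tf_0^{(k+1)}\big\|=2\sqrt R+o(1). \tag{16}$$

Uniformly on $\Sigma_\delta$, the risk is thus at most

$$(4+o(1))\Big(\frac R{\alpha^{2k}}+\frac\alpha{2\pi T}\int\Phi^2\Big),$$

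and the bracket equals $r_T$ by (9). □

## 3. Trend Coefficient Estimation

### 3.1. Lower Bound

**Theorem 3.** *Under conditions (6),*

$$\inf_{\bar S_T}\ \sup_{S\in\Sigma_\delta}\mathbf E_S\|(\bar S_T-S)f_S\|^2\ge(1+o(1))\,r_T.$$

*Proof.* Apply (14) to $\psi(\theta)=S_\theta(x)$, for which $\partial_a\psi=w(x)$. Together with (11), this gives

$$\mathbb E\|(\bar S_T-S_\theta)f_\theta\|^2\ge(1+o(1))\int_{-A}^A\mathbb E\big(\bar S_T(x)-S_\theta(x)\big)^2f_0^2(x)\,dx\ge(c+o(1))\,r_T.$$

Again $c$ is arbitrarily close to $1$. □

### 3.2. Asymptotically Efficient Estimator

Fix $0<\kappa<1/(2k+1)$. The trend estimator of [4] is

$$\hat S_T=\frac{g_T^*}{2\bar f},\qquad \bar f=f_T^\circ+\eta,\qquad \eta(x)=\tfrac12\,T^{-(1-\kappa)/2}e^{-|x|/\log(T+1)}.$$

**Theorem 4.** *Under conditions (6),*

$$\sup_{S\in\Sigma_\delta}\mathbf E_S\|(\hat S_T-S)f_S\|^2=(1+o(1))\,r_T.$$

*Proof.* By Theorem 3, only the upper bound is needed. Put

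$$D=(\hat S_T-S)\bar f=\tfrac12(g_T^*-f_S')-S\Delta-S\eta.$$

We have $\|S\eta\|^2\le CT^{\kappa-1}(\log T)^{2\nu+1}=o(r_T)$. Hence Theorem 2 and (15) give $\mathbf E_S\|D\|^2\le(1+o(1))\,r_T$, uniformly in $S$.

Where $|\Delta|\le\eta$ we have $f_S\le\bar f$. Elsewhere $f_S/\bar f\le1+|\Delta|/\eta$, because $\bar f\ge\eta$. So for every $p\ge1$,

$$|\hat S_T-S|\,f_S\le|D|+|\Delta/\eta|^p\,|D|. \tag{17}$$

A crude estimate suffices for the last term. From $|K|\le\alpha$, $\mathbf E_SS^4(X_0)\le C$ and (5) we get $\mathbf E_Sg_T^*(x)^4\le C\alpha^4$. Also $\mathbf E_S\bar f(x)^4\le C$ by (15). Therefore

$$\mathbf E_SD(x)^4\le C\alpha^4(1+|x|)^{4\nu}.$$

Take $p=2/\kappa$. For large $T$, (15) gives

$$\mathbf E_S|\Delta(x)/\eta(x)|^{4p}\le CT^{-4}e^{-\gamma|x|/4}.$$

By the Cauchy–Schwarz inequality, the last term of (17) has mean squared norm at most $C\alpha^2T^{-2}=o(r_T)$. The triangle inequality finishes the proof. □

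## 4. Concluding Remarks

### 4.1. Weighted Sobolev balls

The smoothness constraint can also be placed on the trend itself. As in [4], let

$$\widetilde\Sigma_\delta=\Big\{S\in C^k:\ \max_{0\le i<k}\big\|(S-S_0)^{(i)}\big\|_\infty\le\delta,\quad \big\|(S-S_0)^{(k)}f_S\big\|^2\le R\Big\}.$$

**Theorem 5.** *Suppose that $S_0\in C^k$ satisfies (2) and that $S_0^{(k)}$ has a polynomial majorant. Then Theorems 3 and 4 hold with $\widetilde\Sigma_\delta$ in place of $\Sigma_\delta$.*

*Proof.* Conditions (6) hold, by (8) and the exponential decay of $f_0$. By (11), our prior is carried by $\widetilde\Sigma_\delta$ for large $T$. This gives the lower bound.

In the upper bounds, the Sobolev constraint was used only in (16). For $S\in\widetilde\Sigma_\delta$, write (8) as

$$f_S^{(k+1)}=2(S-S_0)^{(k)}f_S+G_S,\qquad G_S=\big(2S_0^{(k)}+\Pi_S\big)f_S.$$

The first term has norm at most $2\sqrt R$. The functions $G_S$ have the common majorant $Ce^{-\gamma|x|/2}$.

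On each compact interval $f_S$ is uniformly bounded below, so $S^{(k)}$ is uniformly bounded in $L^2$ there. Hence $S,\dots,S^{(k-1)}$, $f_S$, and with them $G_S$, are equicontinuous on that interval. By the Arzelà–Ascoli theorem and the common majorant, the family $\{G_S\}$ is precompact in $L^2(\mathbb R)$.

The contractions $H_T$ tend to zero strongly, hence uniformly on precompact sets. Thus $\|H_Tf_S^{(k+1)}\|\le2\sqrt R+o(1)$ uniformly on $\widetilde\Sigma_\delta$, as required in (16). □

### 4.2. The Gaussian white noise model

The role of Lemma 1 is easiest to see for independent observations $Y_j\sim N(\theta_j,\varepsilon^2)$, $1\le j\le n$. Let $b_j,\sigma_j>0$ satisfy $\mu=\sum_j b_j^2\sigma_j^2<1$. The integration by parts of Step 4, applied in the coordinate directions, gives

$$\inf_{\bar\theta}\ \sup_{\sum b_j^2\theta_j^2\le1}\mathbf E_\theta|\bar\theta-\theta|^2\ \ge\ \sum_j\left(\frac1{\varepsilon^2}+\frac1{\sigma_j^2}+\frac{8b_j^2}{(1-\mu)^2}\right)^{-1}.$$

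Without the third term in the bracket, the right side is the Bayes risk of the unrestricted Gaussian prior. That term takes the place of the usual estimate of the prior mass outside the ellipsoid.

## 5. Appendix

**Lemma 2.** *Under conditions (6), inequality (15) holds for all $p\ge2$, $T\ge1$ and $x\in\mathbb R$, uniformly over continuous $S$ with $\|S-S_0\|_\infty\le\delta$.*

*Proof.* Write $f=f_S$ and let $F$ be its distribution function. Fix $x$ and put

$$v(y)=2f(x)\,\frac{\mathbf 1_{\{y>x\}}-F(y)}{f(y)},\qquad V(y)=\int_0^yv.$$

The function $v$ jumps by $2$ at $x$ and satisfies $\frac12v'+Sv=-f(x)$ elsewhere. The Itô–Tanaka formula therefore gives

$$T\Delta(x)=V(X_T)-V(X_0)-\int_0^Tv(X_t)\,dW_t. \tag{18}$$

If $y$ lies between $0$ and $x$, then (7) gives $|v(y)|\le2f(x)/f(y)\le Ce^{-\gamma(|x|-|y|)}$. For any other $y$, the quantity $|\mathbf 1_{\{y>x\}}-F(y)|$ is the mass of the tail beyond $y$, on the side away from the origin. By (7) this mass is at most $Cf(y)$, so $|v(y)|\le Cf(x)\le Ce^{-\gamma|x|}$.

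In both cases $|v(y)|\le Ce^{\beta(|y|-|x|)}$ with $\beta=\gamma/(2p)$. Integrating, $V$ obeys the same bound with a constant depending on $p$. Since $\mathbf E_Se^{\gamma|X_0|/2}\le C$, we obtain

$$\mathbf E_S|v(X_0)|^p+\mathbf E_S|V(X_0)|^p\le C_pe^{-\gamma|x|/2}.$$

Now (15) follows from (18), stationarity and (5). □
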